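# Distributed State Estimation under Smart Spoofing: The Exact Resilient Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Linear Time-Invariant (LTI) plant is observed by a fixed directed network with a common clock, asynchronous updates and bounded delays. An $f$-local set of smart spoofers can lie and can overwrite packets under forged identities. Each spoofer forges on average at most $b$ identities per refresh period of the links, and it may change its victims and act in bounded bursts. For every noise-free plant and every graph, we prove that a deterministic resilient observer exists if and only if $b<b^*$. The critical rate $b^*$ is the least value of a fractional covering program over the node sets that cannot detect the plant. The observer attaining it needs the global model and exponential resources. A second, local observer succeeds on strongly $\rho$-robust graphs whenever $\rho>2(b+1)f$, and this threshold is optimal. For $b=\beta$, it lowers the known sufficient robustness from $3(\beta+1)f+1$ to $2(\beta+1)f+1$. If a bound on the bursts is known, both observers also tolerate bounded noise.

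## 1 Introduction

Networked control systems rely on packets whose origin often cannot be verified. An intruder can then do more harm than sending false data: it can sign the data with the name of an honest device. Defenses that count agreeing neighbors are especially exposed, because one intruder casts several votes.

Without impersonation, resilient distributed estimation has been studied extensively. Mitra and Sundaram [2] show that strong $(3f+1)$-robustness suffices against $f$-local Byzantine nodes, and they give a separate necessary condition in terms of cuts. Delays and link losses are treated in [4]. Strong $(2f+1)$-robustness is shown to suffice in [3], where the set-up phase is assumed free of attacks. That paper also proposes device diversity as a defense against spoofing, while [5] uses physical fingerprints of the signals.

The closest work is that of Safi [1], who introduced *smart spoofers*. These are Byzantine nodes that can also impersonate $\beta$ other nodes in each update window. Theorem 3 of [1] states that strong $(3(\beta+1)f+1)$-robustness suffices for plants with real simple eigenvalues. A remark there lowers this to $2(\beta+1)f+1$ if no impersonation occurs during set-up. No necessary condition on the topology is given.

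Related questions arise in distributed computing. Exact cut conditions for broadcast with locally bounded Byzantine nodes appear in [6]. Adversaries that corrupt changing links at a bounded rate are studied in [7, 8]. A smart spoofer differs from both models. It reaches only its own out-neighbors, and one forged identity serves against all of them at once.

In this paper we determine exactly which networks withstand such adversaries. We measure an attack by its rate $b$, the average number of identities that a spoofer forges per refresh period of the links. The rate is $\beta$ if every link is refreshed in every update window. It is also $\beta$ if each spoofer has at most $\beta$ victims, which is the count used in the proofs of [1]. For fixed graphs with a common clock, the contributions are as follows.

- For an arbitrary noise-free LTI plant, a deterministic resilient observer exists if and only if $b<b^*$ (Theorem 1). The observer uses the whole graph and all sensor models, and its delay, memory and computation are at least exponential in the network size.
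- A local observer, attacked from the first step, succeeds under strong $\rho$-robustness with $\rho>2(b+1)f$. On every graph, a follower with at most $2(b+1)f$ neighbors makes the problem unsolvable (Theorem 2).
- Strong robustness can be far from necessary: some graphs that are not strongly $(f+2)$-robust tolerate arbitrarily high rates. Also, victims cannot be treated as a fixed faulty set: some graphs resist fixed victims but not changing ones (Section 5).

Several tools are borrowed. The impossibility proof extends the two-execution argument of [2, 6]. The first observer combines full-information relaying [9], polynomial codes [10], and decoding by a search for a consistent attack, as in secure estimation [11]. The second is a real-valued form of certified propagation [12], related to fault-tolerant interval fusion [13]. What is new is the covering condition, the time-sharing attack that realizes it, and the proof that no other obstruction exists.

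Section 2 fixes the model, and Section 3 describes the observers. Section 4 contains the results and proofs. Section 5 analyzes two networks, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 Notations

#### 2.1.1 Graph Theory

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes and no self-loops. The neighbors of $i$ form the set $\mathcal N_i=\{\ell:(\ell,i)\in\mathcal E\}$, and $\Delta=\max_i|\mathcal N_i|$.

**Definition 1** (Strong robustness [2]). The graph is *strongly $\rho$-robust w.r.t.* $\mathcal S$ if every nonempty $\mathcal C\subseteq\mathcal V\setminus\mathcal S$ contains a node with at least $\rho$ neighbors outside $\mathcal C$.

#### 2.1.2 Linear Algebra

All norms are maximum norms. For a real matrix $A$, let $\sigma_U(A)$ be the set of eigenvalues of modulus at least one, with one representative of each conjugate pair. For $\lambda_j\in\sigma_U(A)$, let $\Pi_j$ be the real spectral projector of $\{\lambda_j,\bar\lambda_j\}$. Then $\Pi=\sum_j\Pi_j$ projects onto the unstable subspace along the stable one.

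### 2.2 System Dynamics and Distributed Observers

The plant and the measurements are
$$x[k+1]=Ax[k]+v[k],\qquad y_i[k]=C_ix[k]+e_i[k],\tag{1}$$
where $x[k]\in\mathbb R^n$ and $\|v[k]\|,\|e_i[k]\|\le\delta$. The noise-free case $\delta=0$ is the setting of [1]. We assume nothing about the spectrum of $A$.

Let $O_i$ stack $C_i,C_iA,\dots,C_iA^{n-1}$. For a node set $\mathcal Y$, let $C_{\mathcal Y}$ and $O_{\mathcal Y}$ stack the matrices of its members.

**Definition 2** (Sources, followers and blind sets). Node $i$ is a *source* for $\lambda_j\in\sigma_U(A)$ if no eigenvector of $\lambda_j$ lies in $\ker C_i$. Otherwise it is a *follower* for $\lambda_j$. The set of sources is $\mathcal S_j$. A nonempty set $\mathcal Y$ is *blind* if $(A,C_{\mathcal Y})$ is not detectable.

The subspace $\ker O_{\mathcal Y}$ is $A$-invariant, so it splits along the generalized eigenspaces of $A$. Together with the PBH test, this gives three standard facts.

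- **(F1)** If $\mathcal Y$ is blind, there is a real $\xi$ with $C_{\mathcal Y}A^k\xi=0$ for all $k$ and $A^k\xi\not\to0$.
- **(F2)** If $\mathcal Y$ is nonempty and not blind, then $\ker O_{\mathcal Y}\subseteq\ker\Pi$. Hence there is a constant $\kappa$ with $\|\Pi\xi\|\le\kappa\max_{i\in\mathcal Y}\|O_i\xi\|$ for all such $\mathcal Y$ and all $\xi$.
- **(F3)** If $i\in\mathcal S_j$, then $\Pi_j=M_{ij}O_i$ for some matrix $M_{ij}$.

### 2.3 Adversarial Model

The following notions are those of [1]. Throughout, $f\ge1$.

**Definition 3** (Smart spoofers). A *smart spoofer* knows the graph, the plant, the algorithm and the traffic at all times. It may send arbitrary and different packets to its out-neighbors, under its own identity or another one, with bounded delays of its choice. Spoofers may collude. Their set $\mathcal A$ is *$f$-local*, meaning that $|\mathcal N_i\cap\mathcal A|\le f$ for all $i\notin\mathcal A$. Nodes outside $\mathcal A$ are *regular*.

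A packet sent by a regular node is *genuine*. A packet sent under another node's identity is *forged*.

**Definition 4** (Capacity). A spoofer has *capacity* $\alpha$ if it uses at most $\alpha$ identities per step, its own included, and uses its own at least once in any $\bar k$ consecutive steps. Here $\bar k$ is the update window defined below. One use of an identity sends at most one packet to each out-neighbor. We write $\beta=\alpha\bar k-1$.

### 2.4 Problem Statement

**Assumption 1.** The nodes share the time index $k$ and sample their sensors at every step. The observers start at time $0$. The network is already running then: earlier, regular nodes send a fixed dummy packet, and spoofers may be active.

**Assumption 2.** Node $i$ has one buffer for each $\ell\in\mathcal N_i$. It holds the last packet that arrived under the identity $\ell$, with simultaneous arrivals ordered arbitrarily. At an *update*, the node reads and clears its buffers, and then sends one packet to each out-neighbor.

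A link $(\ell,i)$ is *refreshed* at an update of $i$ if a genuine packet of $\ell$ has arrived since the previous update of $i$. Given an integer $K\ge\bar k$, *frame* $m$ consists of the steps $mK,\dots,(m+1)K-1$.

**Assumption 3.** Update times and delays are arbitrary, subject to three known bounds. Every regular node updates at least once in any $\bar k$ consecutive steps. Genuine packets are delayed by at most $\bar\tau$ steps, where $\bar\tau\ge1$. Every link between regular nodes is refreshed in every frame.

The last bound only names the *refresh period* $K$, since the first two imply it with $K=2\bar k+\bar\tau$. One can take $K=\bar k$ if the delays are constant and the nodes update with periods dividing $\bar k$, as in the simulations of [1].

A frame is *hit* on a link $(\ell,i)$ between regular nodes if $i$ reads a forged packet from the buffer of $\ell$ during that frame.

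**Definition 5** (Spoofing rate). An attack has *rate* $b$ and *burst* $B$ if, for any $M$ consecutive frames, there are numbers $\nu_{s\ell}\ge0$ such that
$$\sum_{\ell}\nu_{s\ell}\le bM+B\quad(s\in\mathcal A),\qquad \#\{\text{frames hit on }(\ell,i)\}\le\sum_{s\in\mathcal A\cap\mathcal N_i}\nu_{s\ell}\tag{2}$$
for all links $(\ell,i)$ between regular nodes. It has *rate* $b$ if this holds for some finite $B$.

One may think of $\nu_{s\ell}$ as the number of times $s$ poses as $\ell$. Packets sent under a spoofer's own identity are not limited.

**Definition 6** (Resilient omniscience). A scheme achieves *resilient omniscience at rate $b$* if, for $\delta=0$, we have $\hat x_i[k]-x[k]\to0$ at every regular node. This must hold for every $x[0]$, every timing allowed by Assumption 3, and every $f$-local attack of rate $b$.

The problem is to decide when a causal deterministic scheme with this property exists.

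## 3 Resilient Distributed Observers

Both observers work in epochs $p=1,2,\dots$, each made of whole frames. Epoch $p$ starts at time $k_p$. During its first $\lceil n/K\rceil$ frames, node $i$ sends dummy packets and stacks $y_i[k_p],\dots,y_i[k_p+n-1]$ into a vector $\eta_i$. By (1), there is a constant $\kappa_0$ with
$$\|\eta_i-O_ix[k_p]\|\le\kappa_0\delta.\tag{3}$$

The rest of the epoch is divided into rounds. Round $r$ consists of $\lceil(\bar k+\bar\tau)/K\rceil$ *guard frames*, followed by $L_r$ *counted frames*. For each counted frame and each neighbor, node $i$ keeps the first packet that it reads from that buffer in that frame. We call this packet a *record*. The record is *blank* if there is no packet or if it is malformed. Computations due at the end of a round are done at the node's next update, before it sends.

Each epoch ends with an estimate $\zeta_i^p$ of $\Pi x[k_p]$. The node uses
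$$\hat x_i[k]=A^{k-k_p}\zeta_i^p,\tag{4}$$
where $p$ is the last epoch that it has finished. Until the first one is finished, $\hat x_i[k]=0$. All packets of an epoch refer to the same time $k_p$, so delays introduce no bias.

Both observers use a constant $c>b$ and an integer $L\ge1$, which may depend on the epoch.

### 3.1 State Estimation by Coded Relaying

The *coded observer* has $N$ rounds and a further integer parameter $q\ge2$. Node $i$ maintains a *log* $h_i^r\in\mathbb R^{d_r}$.

1. The log $h_i^0$ is $\eta_i$, padded with zeros to a common length $d_0$.
2. Round $r$ has $L_r=\max\{L,qd_{r-1}\}$ counted frames. Let $P_i^r$ be the polynomial with coefficient vector $h_i^{r-1}$. At an update $\theta$ steps after the start of the round, node $i$ sends $(\theta,P_i^r(\theta))$.
3. The log $h_i^r$ is $h_i^{r-1}$ followed by the records of round $r$ in a fixed order, padded with zeros to length $d_r=d_{r-1}+2\Delta L_r$. Blank records are stored as $(-1,0)$.

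A well-formed packet thus consists of a real number and a *stamp* $\theta$, which is an integer offset within the round. After round $N$, the node searches for an account of what it has seen.

**Definition 7** (Explanation). An *explanation* for node $i$ consists of

- an $f$-local set $\mathcal A'$ not containing $i$, and a vector $\xi\in\mathbb R^n$;
- a log of the above format for every $\ell\notin\mathcal A'$, with measurement part $\eta'_\ell$, where the log of $i$ is its actual log;
- a set of *marked* counted frames on every link between nodes outside $\mathcal A'$.

In every round $r$, it must satisfy two conditions.

- **(E1)** On each such link $(\ell,j)$, the unmarked records of $j$ have distinct stamps and equal $(\theta,P_\ell^r(\theta))$, where $P_\ell^r$ is formed from the proposed log of $\ell$.
- **(E2)** There are $\nu_{s\ell}\ge0$ with $\sum_\ell\nu_{s\ell}\le cL_r$ for all $s\in\mathcal A'$, such that each such link $(\ell,j)$ has at most $\sum_{s\in\mathcal A'\cap\mathcal N_j}\nu_{s\ell}$ marks.

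Its *residual* is $\max_{\ell\notin\mathcal A'}\|\eta'_\ell-O_\ell\xi\|$.

Node $i$ selects an explanation of least residual by a fixed rule and sets $\zeta_i^p=\Pi\xi$. If there is none, it sets $\zeta_i^p=0$.

There are finitely many choices of $\mathcal A'$, marks and stamps. For each choice satisfying (E2), minimizing the residual is a linear program whose objective is nonnegative. Hence the minimum is attained whenever an explanation exists.

This observer needs $\mathcal G$ and all the matrices $C_\ell$. Its rounds grow geometrically, with $L_r\le(qd_0+L)(1+2\Delta q)^{r-1}$.

### 3.2 State Estimation by Local Filtering

The *local observer* uses $L_r=L$ in every round and the threshold $\Theta=\lfloor(1+c)fL\rfloor$. Fix a basis of the range of each $\Pi_j$. For each coordinate $z$ of $\Pi_jx[k_p]$, node $i$ keeps a value $u_i\in\mathbb R\cup\{-\infty\}$ and sends it at every update. A packet carries at most $n$ such values.

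1. A source $i\in\mathcal S_j$ sets $u_i$ to the corresponding coordinate of $M_{ij}\eta_i$ and keeps it for the epoch.
2. A follower starts the epoch with $u_i=-\infty$. At the end of each round it pools the records from all its neighbors and sets
$$u_i\leftarrow\max\{u_i,\ \text{the }(\Theta+1)\text{-th largest record}\}.\tag{5}$$
Blank or nonexistent records count as $-\infty$.

The vector $\zeta_i^p$ is assembled from the final values, with $-\infty$ replaced by $0$. No subgraph is constructed. A node needs neither the topology nor the sensor models of other nodes.

## 4 Main Results

We begin by converting capacity into rate.

**Lemma 1.** *(a) Spoofers of capacity $\alpha$ with delays at most $D$ produce attacks of rate $\beta K/\bar k$ and burst $\beta(2+D/\bar k)$.*

*(b) Suppose that, for each spoofer, its forged packets read in any one frame carry at most $\beta$ different identities. Then the attack has rate $\beta$ and burst $0$. This includes spoofers with $\beta$ fixed victims, for any $K$.*

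*Proof.* Fix $M$ consecutive frames.

(a) All forged packets read in these frames were sent within an interval of $MK+\bar k+D$ steps. Let $\nu_{s\ell}$ count the uses of identity $\ell$ by $s$ in this interval. A use sends at most one packet to each receiver, and a packet is read at most once. This gives the second inequality in (2). Any $\bar k$ consecutive steps contain at most $\beta$ uses of other identities. Hence $\sum_\ell\nu_{s\ell}\le\beta\big((MK+\bar k+D)/\bar k+1\big)$, which is the first.

(b) Let $\nu_{s\ell}$ count the frames in which a packet forged by $s$ under identity $\ell$ is read. Both inequalities follow. ∎

### 4.1 The Critical Spoofing Rate

Let $\mathcal Y$ be a nonempty node set. Let $\mathcal A_1,\mathcal A_2\subseteq\mathcal V\setminus\mathcal Y$ be $f$-local sets, possibly overlapping. Call a link $(\ell,i)$ *exposed* if $i\in\mathcal Y$ and $\ell\notin\mathcal Y\cup\mathcal A_1\cup\mathcal A_2$. Consider the following linear program in the variables $t\ge0$ and $w^a_{s\ell}\ge0$:
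$$\begin{aligned}\text{minimize }\ &t\\ \text{subject to }\ &\sum_{\ell}w^a_{s\ell}\le t&&(a\in\{1,2\},\ s\in\mathcal A_a),\\ &\sum_{a=1}^2\ \sum_{s\in\mathcal A_a\cap\mathcal N_i}w^a_{s\ell}\ge1&&((\ell,i)\text{ exposed}).\end{aligned}\tag{6}$$
Denote its value by $\mu(\mathcal Y,\mathcal A_1,\mathcal A_2)$, with $\mu=\infty$ if it is infeasible.

The variable $w^a_{s\ell}$ is the fraction of time for which $s$ poses as $\ell$ in execution $a$. The last constraint says that the two executions together can keep every exposed link forged at all times.

**Definition 8** (Critical rate). The *critical rate* is
$$b^*=\min\{\mu(\mathcal Y,\mathcal A_1,\mathcal A_2):\ \mathcal Y\text{ blind},\ \mathcal A_1,\mathcal A_2\subseteq\mathcal V\setminus\mathcal Y\ f\text{-local}\},$$
with $b^*=\infty$ if there is no blind set.

**Lemma 2.** *Let $b\ge b^*$.*

*(a) No deterministic scheme achieves resilient omniscience at rate $b$.*

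*(b) Suppose that $K$ is a multiple of $\bar k$, that $K<\bar k+\bar\tau$, and that $b=\beta K/\bar k$. Then spoofers of capacity $\alpha$ defeat every deterministic scheme.*

*Proof.* (a) Take a minimizing triple $(\mathcal Y,\mathcal A_1,\mathcal A_2)$ and a rational optimal solution of (6). We may assume $w^a_{s\ell}\le1$. Choose a positive integer $Q$ such that all $Qw^a_{s\ell}$ are integers.

*Sharing the frames.* Group the frames into blocks of $Q$. In each block, give $s\in\mathcal A_a$ exactly $Qw^a_{s\ell}$ tokens labeled $(a,s,\ell)$. For an exposed link $(\ell,i)$, at least $Q$ tokens have the form $(a,s,\ell)$ with $s\in\mathcal N_i$, by (6). Assign distinct tokens of this form to the $Q$ frames of the block. Do this separately for each exposed link, so that one token may serve several links.

*The two executions.* Fix a timing for all nodes and links that satisfies Assumption 3 and has positive delays. Updates at the multiples of $\bar k$ with unit delays are one example. Both executions use this timing. Execution 1 has $x[0]=0$ and spoofers $\mathcal A_1$. Execution 2 has $x[0]=\xi$, taken from (F1), and spoofers $\mathcal A_2$. On a link $(\ell,i)$ entering $\mathcal Y$, the spoofers act as follows.

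- If $\ell\in\mathcal A_1\cap\mathcal A_2$, it sends dummy packets in both executions.
- If $\ell\in\mathcal A_a\setminus\mathcal A_{3-a}$, it sends in execution $a$ what it sends in execution $3-a$.
- Suppose that the link is exposed and the current frame has the token $(a,s,\ell)$. At each refresh in this frame, $s$ overwrites the buffer in execution $a$ just before it is read. It writes the genuine packet that the buffer holds in execution $3-a$.

On all other links, spoofers send dummy packets at their scheduled times. Since delays are positive, the contents read at time $k$ depend only on earlier steps. Thus both executions are well defined by induction on $k$.

*Indistinguishability.* The nodes of $\mathcal Y$ measure zero in both executions. By construction, they read the same contents on all links entering $\mathcal Y$. By induction, they also exchange the same packets among themselves and produce the same estimates. As $A^k\xi\not\to0$, these estimates fail in at least one execution.

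*The rate.* Any $M$ consecutive frames meet at most $M/Q+2$ blocks. So (2) holds in execution $a$ with $\nu_{s\ell}=(M+2Q)w^a_{s\ell}$, rate $b^*\le b$ and burst $2Qb^*$.

(b) Use the following timing. All nodes update at the multiples of $\bar k$. All genuine packets sent during frame $m-1$ arrive, in order, at time $mK-\bar k+1$. Their delays lie between $1$ and $K-\bar k+1\le\bar\tau$. Each link is refreshed exactly once per frame, at time $mK$. Hence a token requires at most one packet per out-neighbor, which is one use of an identity.

A spoofer uses its own identity $K/\bar k$ times per frame. This leaves $\alpha K-K/\bar k=b$ uses per frame. It has at most $Qb$ tokens per block, and at most $Q$ for each identity. List them identity by identity, and deal them cyclically to the $Q$ frames of the preceding block. Every frame receives at most $b$ tokens, all with different identities.

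The spoofer sends the corresponding packets in those frames, with delays of at most $2QK$ chosen so that they arrive when needed. For the first block, this happens before time $0$. The contents can be computed in advance, because both executions are deterministic. ∎

### 4.2 Analysis of the Estimation Strategies

**Lemma 3.** *Let $(\ell,i)$ be a link between regular nodes. In a counted frame that is not hit, the record is a genuine packet sent by $\ell$ in the current round. Different such frames give packets with different sending times.*

*Proof.* The link is refreshed during the frame, so some packet is read. It is genuine because the frame is not hit. It arrived after the previous reading, so it was sent at most $\bar k+\bar\tau$ steps before it was read. The guard frames therefore place its sending time in the current round. Finally, each packet is read at most once, and $\ell$ sends at most one packet per step on the link. ∎

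The next lemma is the core of the sufficiency proof. It assumes
$$b<c,\qquad \frac{cq}{q-1}<b^*.\tag{7}$$
Such $c$ and $q$ exist whenever $b<b^*$.

**Lemma 4.** *Let (7) hold. Consider two explanations for node $i$ in the same epoch, with vectors $\xi_1,\xi_2$ and residuals $\varepsilon_1,\varepsilon_2$. Then*
$$\|\Pi(\xi_1-\xi_2)\|\le\kappa(\varepsilon_1+\varepsilon_2).$$

*Proof.* Let $\mathcal A_1,\mathcal A_2$ be the spoofer sets of the two explanations. Let $\mathcal Y_r$ be the set of nodes outside $\mathcal A_1\cup\mathcal A_2$ whose two proposed logs agree through round $r$. Then
$$\mathcal Y_0\supseteq\mathcal Y_1\supseteq\dots\supseteq\mathcal Y_N\ni i.$$
These $N+1$ sets have sizes between $1$ and $N$. Hence $\mathcal Y_{r-1}=\mathcal Y_r$ for some $r$. Call this set $\mathcal Y$.

Let $(\ell,j)$ be exposed for $(\mathcal Y,\mathcal A_1,\mathcal A_2)$. Node $\ell$ has a log in both explanations and lies outside $\mathcal Y_{r-1}$. Its two polynomials for round $r$ are therefore different. Their degrees are below $d_{r-1}$, so they agree at fewer than $d_{r-1}\le L_r/q$ points.

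Node $j$ lies in $\mathcal Y_r$, so its records of round $r$ are the same in both explanations. By (E1), a frame that is unmarked on $(\ell,j)$ in both gives a point where the two polynomials agree. Different frames give different points. Thus at least $(1-1/q)L_r$ frames are marked in at least one explanation. If $\nu^1,\nu^2$ are the numbers from (E2) for round $r$, then
$$\sum_{a=1}^2\ \sum_{s\in\mathcal A_a\cap\mathcal N_j}\nu^a_{s\ell}\ \ge\ \frac{q-1}{q}L_r.$$

This holds for every exposed link. Therefore $w^a_{s\ell}=q\nu^a_{s\ell}/((q-1)L_r)$ is feasible in (6) with $t=cq/(q-1)<b^*$. By the definition of $b^*$, the set $\mathcal Y$ is not blind.

Since $\mathcal Y\subseteq\mathcal Y_0$, both explanations assign the same measurements to each $j\in\mathcal Y$. Hence $\|O_j(\xi_1-\xi_2)\|\le\varepsilon_1+\varepsilon_2$ for all $j\in\mathcal Y$, and (F2) gives the claim. ∎

**Lemma 5.** *Let the attack have rate $b$ and burst $B$, and consider an epoch with $(c-b)L\ge B$. Suppose that either*

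*(a) the coded observer is used and (7) holds; or*

*(b) the local observer is used with at least $N$ rounds, and $\mathcal G$ is strongly $\rho$-robust w.r.t. every $\mathcal S_j$, where $\rho>2(1+c)f$.*

*Then every regular node satisfies $\|\zeta_i^p-\Pi x[k_p]\|\le\gamma_0\delta$. The constant $\gamma_0$ does not depend on the epoch, the attack, the timing or $x[0]$.*

*Proof.* (a) Take the true spoofer set, the vector $x[k_p]$ and the true logs, and mark the frames that were hit. Lemma 3 gives (E1). Condition (E2) follows from (2), because $bL_r+B\le cL_r$. So this is an explanation, and its residual is at most $\kappa_0\delta$ by (3). The selected explanation has no larger residual. Lemma 4 gives the claim with $\gamma_0=2\kappa\kappa_0$.

(b) Fix a coordinate $z$ of $\Pi_jx[k_p]$. By (F3) and (3), regular sources satisfy $|u_i-z|\le\varepsilon$, where $\varepsilon$ is a constant multiple of $\delta$.

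Call a record *bad* if it belongs to the buffer of a spoofer or its frame is hit. By (2), the number of bad records of a regular node in one round is at most
$$fL+f(bL+B)\le(1+c)fL.$$
Being an integer, this number is at most $\Theta$. By Lemma 3, every other record equals the value held by a regular neighbor in that round.

Among the $\Theta+1$ largest records, at least one is not bad. By induction over the rounds, (5) therefore keeps $u_i\le z+\varepsilon$ at all regular nodes.

For the lower bound, let $\mathcal C$ be the set of regular nodes with $u_i<z-\varepsilon$ at the start of a round. It contains no source. If it is nonempty, some $i\in\mathcal C$ has $\rho$ neighbors outside $\mathcal C$. These neighbors account for $\rho L>2\Theta$ records. At least $\Theta+1$ of these are not bad, and each of those is at least $z-\varepsilon$. So $i$ leaves $\mathcal C$ at the end of the round.

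No node enters $\mathcal C$, since values never decrease. After $N$ rounds $\mathcal C$ is empty, and $|u_i-z|\le\varepsilon$ at every regular node. Applying this to each coordinate proves the claim. ∎

**Lemma 6.** *Suppose that $\|\zeta_i^p-\Pi x[k_p]\|\le\gamma_0\delta$ for all large $p$.*

*(a) If $\delta=0$, then $\hat x_i[k]=\Pi x[k]$ for all large $k$, and the error tends to zero exponentially.*

*(b) If all epochs have the same length $T$, then $\limsup_k\|\hat x_i[k]-x[k]\|\le\gamma\delta$, where $\gamma$ depends only on $A$, $T$, $\bar k$ and $\gamma_0$.*

*Proof.* Since $\Pi$ commutes with $A$, equations (1) and (4) give
$$\hat x_i[k]-x[k]=A^{k-k_p}\big(\zeta_i^p-\Pi x[k_p]\big)-\sum_{t=k_p}^{k-1}A^{k-1-t}\Pi v[t]-(I-\Pi)x[k].$$
The last term is the state of a Schur stable system driven by $(I-\Pi)v$. In case (a), it decays exponentially, and the other two terms vanish for large $k$. In case (b), its limit superior is at most a constant times $\delta$. The other two terms obey a bound of the same form, because $k-k_p\le2T+\bar k$. ∎

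### 4.3 Spoof-Resilient Graph Topologies

We can now state the exact condition.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $A$, the matrices $C_i$, the graph $\mathcal G$ and $b\ge0$ be arbitrary. A deterministic scheme achieving resilient omniscience at rate $b$ exists if and only if*
$$b<b^*.$$
*In that case, the coded observer with parameters satisfying (7) has the following properties.*

*(i) With $L=p$ in epoch $p$, it achieves resilient omniscience without knowing the burst. For $\delta=0$, it recovers $\Pi x[k]$ exactly after finitely many steps.*

*(ii) With a constant $L\ge B/(c-b)$, it guarantees $\limsup_k\|\hat x_i[k]-x[k]\|\le\gamma\delta$ at all regular nodes, against all attacks of rate $b$ and burst $B$. The constant $\gamma$ is independent of the attack, the timing and $x[0]$.*

*Proof.* Necessity is Lemma 2(a). Now let $b<b^*$. In case (i), every attack of rate $b$ has a finite burst $B$, and $(c-b)p\ge B$ for all large $p$. Lemmas 5(a) and 6(a) then apply. In case (ii), Lemma 5(a) applies to every epoch, and Lemma 6(b) gives the bound. ∎

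The characterization carries over to spoofers described by their capacity.

**Corollary 1.** *Under Assumptions 1–3, resilient omniscience against $f$-local smart spoofers of capacity $\alpha$ is achievable if*
$$(\alpha\bar k-1)\,K/\bar k<b^*.$$
*If $K$ is a multiple of $\bar k$ and $K<\bar k+\bar\tau$, this condition is also necessary for deterministic schemes. In particular, for $K=\bar k$ the exact condition is $\beta<b^*$.*

*Proof.* Sufficiency follows from Lemma 1(a) and Theorem 1(i). Necessity is Lemma 2(b). ∎

Next, we find the best condition that can be expressed through strong robustness.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Suppose that $\mathcal G$ is strongly $\rho$-robust w.r.t. $\mathcal S_j$ for every $\lambda_j\in\sigma_U(A)$, where*
$$\rho>2(b+1)f.$$
*Choose $c>b$ with $\rho>2(1+c)f$. With $p$ rounds and $L=p$ in epoch $p$, the local observer has property (i) of Theorem 1. With $N$ rounds and a constant $L\ge B/(c-b)$, it has property (ii).*

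*(b) On any graph, if some follower has at most $2(b+1)f$ neighbors, then $b\ge b^*$. Consequently, no positive integer $\rho\le2(b+1)f$ is sufficient in (a), for any deterministic scheme.*

*Proof.* (a) Repeat the proof of Theorem 1 with Lemma 5(b) in place of Lemma 5(a). In the first case, all large epochs have at least $N$ rounds.

(b) Let $i$ be such a follower and let $d=|\mathcal N_i|$. The set $\mathcal Y=\{i\}$ is blind, and every set of at most $f$ nodes is $f$-local.

If $d\le2f$, cover $\mathcal N_i$ by two such sets. No link is exposed, so $b^*=0$.

Otherwise, choose disjoint sets $\mathcal A_1,\mathcal A_2\subseteq\mathcal N_i$ of size $f$. Put $w^a_{s\ell}=1/(2f)$ for each of the other $d-2f$ neighbors $\ell$. This is feasible in (6) with $t=d/(2f)-1\le b$.

For the last assertion, take an unstable scalar plant and $\rho$ sources that feed one follower. This graph is strongly $\rho$-robust w.r.t. the sources, and Lemma 2(a) applies. ∎

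For $b=\beta$, the optimal robustness is therefore $2(\beta+1)f+1$. This needs neither an attack-free set-up phase nor a restriction on the eigenvalues.

**Remark 1** (The refresh period matters). Time-varying delays can deliver several genuine packets together, and one forgery then erases them all. Let $\beta\ge2$, $\bar\tau>\bar k$ and $K=2\bar k$, so that $b=2\beta$. Then $3(\beta+1)f+1\le2(b+1)f$. By Theorem 2(b) and Lemma 2(b), spoofers of capacity $\alpha$ defeat a follower fed by exactly $3(\beta+1)f+1$ sources. Under such delays, the parameter $\beta$ in Theorem 3 of [1] must therefore be read as a count per refresh period.

**Remark 2** (Fixed victims). Suppose that each spoofer keeps to a fixed set of at most $\beta$ victims. Suppose also that no triple in Definition 8 admits a solution of (6) with all $w^a_{s\ell}\in\{0,1\}$ and $t\le\beta$. Then resilient omniscience against these spoofers is achievable.

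To see this, take $q=2$ and change (E2) as follows. Each $s\in\mathcal A'$ has at most $\beta$ victims, and $(\ell,j)$ may be marked only if $\ell$ is a victim of some $s\in\mathcal A'\cap\mathcal N_j$. The true execution is still an explanation. In the proof of Lemma 4, every exposed link carries a mark in at least one explanation. The indicators of the victim sets thus solve (6) with $t\le\beta$, so $\mathcal Y$ is not blind. The remaining steps are unchanged.

## 5 Examples

In both scenarios the plant is $x[k+1]=2x[k]$. Sources have $C_i=1$ and followers have $C_i=0$, so the blind sets are the nonempty sets of followers. The sources form a complete digraph, and so do the followers.

**Scenario 1** (High resilience with low robustness). Take sources $s_1,\dots,s_m$ and followers $v_1,\dots,v_m$, with $m>4f$. Follower $v_j$ also hears $s_j,\dots,s_{j+f}$, with indices modulo $m$. Each follower has only $f+1$ source neighbors, so the graph is not strongly $(f+2)$-robust w.r.t. the sources. It fails the robustness condition of [1], and even strong $(2f+1)$-robustness. Nevertheless,
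$$b^*\ge\frac{m}{4f}-1.$$

To prove this, let $\mathcal A'$ be an $f$-local set that omits some follower $v$. Since $v$ hears all other followers, $\mathcal A'$ contains at most $f$ followers. Since $v$ hears $f+1$ sources, some source lies outside $\mathcal A'$. That source hears all other sources, so $\mathcal A'$ contains at most $f$ sources. Hence $|\mathcal A_1|+|\mathcal A_2|\le4f$ for every triple in Definition 8.

At least $m$ nodes outside $\mathcal Y$ have links into $\mathcal Y$: the $m-|\mathcal Y|$ other followers, and the sources $s_j$ with $v_j\in\mathcal Y$. At least $m-4f$ of them start an exposed link, and each of these identities needs total weight at least $1$. Summing the constraints of (6) gives $4ft\ge m-4f$, as claimed.

By Theorem 1, this network tolerates any given rate $b$ once $m>4f(b+1)$.

**Scenario 2** (Changing victims is strictly stronger). Let $f=2$, $\alpha=1$ and $K=\bar k=2$, so that $b=\beta=1$. Take six sources. Each of the $15$ four-element sets of sources is a *type*. For each type there are nine followers whose source neighbors are exactly that set.

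Let $\mathcal Y$ be the set of all followers, $\mathcal A_1=\{s_1,s_2\}$ and $\mathcal A_2=\{s_3,s_4\}$. Give each of these four nodes weight $1/2$ on each of the identities $s_5$ and $s_6$. Every follower hears at least two of $s_1,\dots,s_4$, so (6) holds with $t=1$. Thus $b^*\le1$. By Corollary 1, spoofers of capacity $1$ defeat every deterministic observer.

In contrast, spoofers with one fixed victim each can be tolerated. By Remark 2, it suffices to exclude a $0/1$ solution of (6) with $t\le1$. Suppose that one exists for some triple $(\mathcal Y,\mathcal A_1,\mathcal A_2)$ with $\mathcal Y$ blind.

Each $\mathcal A_a$ omits a follower, so it contains at most two followers. If it had three members, a follower outside $\mathcal A_a$ of a suitable type would hear all three. Hence $|\mathcal A_a|\le2$.

Every node outside $\mathcal Y$ with a link into $\mathcal Y$ is a spoofer or a victim, so there are at most eight such nodes. In particular, at most eight followers lie outside $\mathcal Y$. Therefore $\mathcal Y$ contains followers of every type.

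Let $g$ and $g'$ be the numbers of followers and of sources in $\mathcal A_1$ and $\mathcal A_2$, counted with multiplicity. Then $g+g'\le4$. Consider a source $\ell$ that is neither a spoofer nor the victim of a follower. It must be the victim of at least three sources. Otherwise some type contains $\ell$ and none of its impersonators, which leaves an exposed link uncovered. The number of sources is therefore at most
$$g'+g+\lfloor g'/3\rfloor\le5.$$
This is a contradiction, since there are six. The fractional variables in (6) thus cannot be replaced by integers, even when $\beta$ is an integer.

## 6 Conclusion

On a fixed graph with a common clock, deterministic resilient estimation under smart spoofing is possible exactly when the spoofing rate is below the critical rate $b^*$. Among conditions based on strong robustness, $\rho>2(b+1)f$ is optimal, and a local filter attains it. The observer that reaches $b^*$ on every graph is expensive, and we make no claim that its cost is optimal. Randomized schemes and time-varying graphs are not covered by these results.

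## References

[1] M. Safi, "Cooperative distributed state estimation: Resilient topologies against smart spoofers," arXiv:1909.04172.

[2] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica* 108, 2019. arXiv:1802.09651.

[3] A. Mitra, F. Ghawash, S. Sundaram and W. Abbas, "On the impacts of redundancy, diversity, and trust in resilient distributed state estimation," arXiv:2001.07056.

[4] A. Mitra and S. Sundaram, "Secure distributed state estimation of an LTI system over time-varying networks and analog erasure channels," arXiv:1801.08912.

[5] S. Gil, S. Kumar, M. Mazumder, D. Katabi and D. Rus, "Guaranteeing spoof-resilient multi-robot networks," *Autonomous Robots* 41, 2017.

[6] A. Pagourtzis, G. Panagiotakos and D. Sakavalas, "Reliable broadcast with respect to topology knowledge," *Distributed Computing* 30, 2017.

[7] W. M. Hoza and L. J. Schulman, "The adversarial noise threshold for distributed protocols," arXiv:1412.8097.

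[8] O. Fischer and M. Parter, "Distributed CONGEST algorithms against mobile adversaries," arXiv:2305.14300.

[9] M. Pease, R. Shostak and L. Lamport, "Reaching agreement in the presence of faults," *Journal of the ACM* 27, 1980.

[10] I. S. Reed and G. Solomon, "Polynomial codes over certain finite fields," *Journal of the Society for Industrial and Applied Mathematics* 8, 1960.

[11] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Transactions on Automatic Control* 59, 2014.

[12] A. Pelc and D. Peleg, "Broadcasting with locally bounded Byzantine faults," *Information Processing Letters* 93, 2005.

[13] K. Marzullo, "Tolerating failures of continuous-valued sensors," *ACM Transactions on Computer Systems* 8, 1990.
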